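# Short Proofs of Tight Convergence Rate Bounds Under Power Law Spectral Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velikanov and Yarotsky determined the optimal convergence exponents of Gradient Descent, Steepest Descent, Heavy Ball and Conjugate Gradients for quadratic problems with power-law spectra. We give a short elementary proof of this whole classification, including both upper and lower bounds. The longest part of the original argument estimates the spectral measure of a problem that is hard for Conjugate Gradients. We obtain this estimate in a few lines from the loss trajectory of the same problem. Our argument also covers the integer exponents, which were previously excluded. For Steepest Descent, we replace a theorem on limiting oscillations by a direct bound on the learning rate. The proofs use no resolvent estimates, Jacobi asymptotics, Tauberian theorems or computer algebra.

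**Keywords:** Conjugate Gradients, Steepest Descent, Heavy Ball, power-law spectrum, residual polynomials, lower bounds

## 1 Introduction

When the spectrum of a least squares problem accumulates at zero, first order methods typically converge at a power-law rate. The textbook loss bounds are $O(n^{-1})$ for Gradient Descent (GD) and $O(n^{-2})$ for Conjugate Gradients (CG), and both assume a minimizer of finite norm (Polyak, 1987). A finer description involves two exponents. The exponent $\zeta$ measures how much of the target lies near the bottom of the spectrum, and $\nu$ measures the decay of the eigenvalues.

Building on Nemirovskiy and Polyak (1984), Brakhage (1987) and Hanke (1991, 1996), Velikanov and Yarotsky (2024) completed this description for GD, CG, Heavy Ball (HB) and Steepest Descent (SD). We refer to their paper as VY. Its main result is a table of tight rates, each equal to $n^{-\zeta}$, $n^{-2\zeta}$ or $n^{-(2+\nu)\zeta}$. The proof is long, especially for the lower bound $\Omega(n^{-(2+\nu)\zeta})$.

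**Our contribution.** We prove every entry of this table from first principles.

1. **The CG lower bound.** VY verify the spectral condition for their hard problem through resolvent bounds. These require a nonlinear difference equation and an induction over ranges of $\zeta$, and they exclude integer $\zeta$. We keep their problem and observe that its CG polynomial stays above $1/2$ on an interval of length of order $n^{-(2+\nu)}$. The spectral mass of this interval is then at most eight times the loss, which is known exactly. This works for every $\zeta>0$.
2. **Other lower bounds for accelerated methods.** The same problem with $\nu=0$ gives the bound $\Omega(n^{-2\zeta})$, and from it we derive the bound for predefined schedules.
3. **Steepest Descent.** Both bounds follow from boundedness of the learning rates, which follows from the Cauchy–Schwarz inequality. The attractor theorem used in VY is not needed.
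4. **Upper bounds.** Acceleration follows from the elementary bounds on $\sin(m\theta)/\sin\theta$. The resulting schedules do not depend on $\zeta$. Constant learning rates are handled by one pointwise estimate.

**Paper organization.** Section 2 fixes the setting and Section 3 states the main theorem. Section 4 gives the precise bounds and most proofs. The appendix contains a discussion of earlier work and the two remaining proofs.

## 2 The setting

### 2.1 Problem definition and spectral assumptions

Let $J$ be a bounded injective operator with dense range between real Hilbert spaces, and put

$$L(\mathbf w)=\tfrac12\|J\mathbf w-\mathbf f_*\|^2,\qquad A=J^\dagger J,\qquad \widetilde A=JJ^\dagger .$$

Unless stated otherwise, we normalize $\|A\|\le1$. The spectral measure $\rho$ is defined by $\langle p(\widetilde A)\mathbf f_*,\mathbf f_*\rangle=\int p\,d\rho$ for polynomials $p$. It is a finite measure on $(0,1]$.

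The **target expansion condition** is

$$\rho((0,\lambda])\le Q\lambda^\zeta\qquad\text{for all }\lambda>0. \tag{T}$$

The **eigenvalue decay condition** requires $\widetilde A$ to be compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ satisfying

$$\lambda_k\le\Lambda k^{-\nu}. \tag{E}$$

We do not assume that $L$ has a minimizer.

A finite measure $\sum_k c_k^2\delta_{x_k}$ on $(0,1]$ is realized by $J=\operatorname{diag}(\sqrt{x_k})$ and $\mathbf f_*=(c_k)$. As in VY, our basic discrete example is

$$\rho_{\zeta,\nu}=\sum_{k\ge1}\big(k^{-\zeta\nu}-(k+1)^{-\zeta\nu}\big)\delta_{k^{-\nu}} .$$

Here $\rho_{\zeta,\nu}((0,\lambda])=\lceil\lambda^{-1/\nu}\rceil^{-\zeta\nu}$. So (T) and (E) hold with $Q=\Lambda=1$, and $\rho_{\zeta,\nu}((0,\lambda])\sim\lambda^\zeta$ as $\lambda\to0$.

### 2.2 Optimization algorithms

All four algorithms start from $\mathbf w_{-1}=\mathbf w_0=0$ and have the form

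$$\mathbf w_{n+1}=\mathbf w_n-\alpha_n\nabla L(\mathbf w_n)+\beta_n(\mathbf w_n-\mathbf w_{n-1}).$$

In **HB**, the parameters $\alpha_n>0$ and $0\le\beta_n<1$ are fixed in advance, and **GD** is the case $\beta_n=0$. In **SD**, $\beta_n=0$ and $\alpha_n$ minimizes the next loss. In **CG**, both parameters minimize the next loss.

Write $L_n=L(\mathbf w_n)$. By induction, $\mathbf f_*-J\mathbf w_n=p_n(\widetilde A)\mathbf f_*$, where $p_{-1}=p_0=1$ and

$$p_{n+1}=(1-\alpha_n\lambda)p_n+\beta_n(p_n-p_{n-1}),\qquad L_n=\tfrac12\int p_n^2\,d\rho . \tag{1}$$

A polynomial $p$ with $p(0)=1$ is called *residual*. We use the standard optimality property of CG (Hestenes and Stiefel, 1952; Polyak, 1987):

$$L_n^{\rm CG}=\min_{\deg p\le n,\ p(0)=1}\ \tfrac12\int p^2\,d\rho . \tag{2}$$

Any method with $\mathbf w_n$ in the span of the earlier gradients has a residual polynomial of degree at most $n$. Lower bounds for CG therefore apply to all such methods.

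## 3 Overview of results

**Table 1.** Convergence rates of $L_n$, as in Table 1 of VY.

| | Constant rates | Predefined rates | Adaptive rates |
|---|---|---|---|
| Single-step | GD: $O(n^{-\zeta})$ | GD: $O(n^{-2\zeta})$ | SD: $O(n^{-\zeta})$ |
| Multi-step | HB: $O(n^{-\zeta})$ | HB: $O(n^{-2\zeta})$ | CG: $O(n^{-2\zeta})$; with (E), $O(n^{-(2+\nu)\zeta})$ |

**Theorem 3.1.** *Let $\zeta,\nu>0$. Under (T), the bounds of Table 1 hold, with any $0<\alpha<2(1+\beta)$ in the first column and suitable schedules in the second. None of the exponents can be increased. For GD, HB and SD, they cannot be increased even if (E) is also assumed.*

The theorem is the union of the more precise statements below.

| Entry | Upper bound | Lower bound |
|---|---|---|
| Constant GD and HB | Theorem 4.2 | Theorem 4.2 |
| Predefined GD and HB | Theorem 4.3 | Theorems 4.5 and 4.6 |
| CG under (T) | Theorem 4.3 | Theorem 4.5 with $\nu=0$ |
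| CG under (T) and (E) | Theorem 4.4 | Theorem 4.5 |
| SD | Theorem 4.7 | Theorem 4.7 |

**Strength of the bounds.** Each lower bound holds on a single problem. It matches the upper bound up to a constant for all large $n$, with one exception. For predefined schedules under (E), we obtain $n^{-2\zeta-\epsilon}$ along a subsequence, exactly as in VY. For CG under (E) with integer $\zeta$, we improve their bound $\Omega(n^{-(2+\nu)(\zeta+\epsilon)})$ to $\Omega(n^{-(2+\nu)\zeta})$.

**Scope.** Besides the table, VY describe worst-case measures, compute explicit constants for Jacobi-based methods, and compare (T) with the classical source condition. We do not reprove those results, and we do not optimize the constants in the accelerated bounds.

## 4 Upper and lower bounds: detailed results

### 4.1 Two integrals under the main spectral condition

Condition (T) enters the upper bounds only through the following lemma.

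**Lemma 4.1.** *Under (T), for $N>0$ and $r>\zeta$,*

$$\int e^{-N\lambda}d\rho\le Q\,\Gamma(\zeta+1)N^{-\zeta},\qquad \int\min\{1,(N\lambda)^{-r}\}\,d\rho\le\frac{r}{r-\zeta}\,QN^{-\zeta}.$$

*If also $\rho((0,\lambda])\sim Q\lambda^\zeta$ as $\lambda\to0$, the first bound is an asymptotic equality as $N\to\infty$.*

**Proof.** By Fubini's theorem, the two integrals equal

$$\int_0^\infty e^{-t}\rho((0,t/N])\,dt\qquad\text{and}\qquad\int_1^\infty rt^{-r-1}\rho((0,t/N])\,dt .$$

Now apply (T). The last claim follows by dominated convergence. ∎

### 4.2 Constant learning rates (Appendix B)

**Theorem 4.2.** *Let $\alpha_n\equiv\alpha$ and $\beta_n\equiv\beta$, with $0\le\beta<1$ and $0<\alpha<2(1+\beta)$. Under (T),*

$$L_n\le\frac{Q\,\Gamma(\zeta+1)}2\Big(\frac{2\alpha n}{1-\beta}\Big)^{-\zeta}\big(1+O(n^{-1})\big).$$

*For $\rho=\rho_{\zeta,\nu}$ and $Q=1$, the ratio of the two sides tends to $1$.*

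The proof compares $p_n(\lambda)$ with $e^{-\alpha n\lambda/(1-\beta)}$ and treats GD and HB together.

### 4.3 General upper bounds

**Predefined schedules.** Put $\cos\theta=1-\lambda$ and

$$D_m(\lambda)=\frac{\sin((m+1)\theta)}{(m+1)\sin\theta}.$$

The addition formula for the sine gives

$$(j+2)D_{j+1}=2(j+1)(1-\lambda)D_j-jD_{j-1},\qquad D_0=1, \tag{3}$$

where the last term is absent for $j=0$. Thus $D_m$ is a residual polynomial of degree $m$. Its roots are $1-\cos\frac{\pi j}{m+1}$ for $j=1,\dots,m$. On $(0,1]$ we have $\sin^2\theta=\lambda(2-\lambda)\ge\lambda$, so

$$D_m^2(\lambda)\le\min\{1,(m^2\lambda)^{-1}\}. \tag{4}$$

Each of the following *blocks* of $m$ steps multiplies the current residual polynomial by $D_m$.

* **HB block.** At steps $j=0,\dots,m-1$ of the block, use $\beta=j/(j+2)$ and $\alpha=1+\beta$. The first momentum is zero, and recurrence (1) becomes (3).
* **GD block.** Use the reciprocals of the roots of $D_m$ as learning rates, in increasing order.

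At every step inside a block, the multiplier accumulated so far has modulus at most $1$ on $(0,1]$. For HB, this multiplier is some $D_j$. For GD, fix $\lambda$. The factors $|1-\alpha\lambda|$ are at most $1$ while $\alpha\lambda\le2$, and exceed $1$ afterwards. Hence every partial product is at most $\max\{1,|D_m(\lambda)|\}=1$.

**Theorem 4.3.** *Run HB or GD in consecutive blocks of lengths $1,2,4,\dots$. For every $\zeta>0$ there is a constant $B_\zeta$ such that (T) implies*

$$L_n\le B_\zeta Q\,n^{-2\zeta},\qquad n\ge1.$$

*The same bound holds for CG.*

**Proof.** Let $r=\lfloor\zeta\rfloor+1$. We claim that

$$p_n^2(\lambda)\le\min\big\{1,\ (4^{-r-1}n^2\lambda)^{-r}\big\},\qquad 0<\lambda\le1. \tag{5}$$

All blocks, finished or not, contribute factors of modulus at most $1$. Suppose exactly $k$ blocks are finished after $n$ steps, so that $n<2^{k+1}$. If $k<r$, the right side of (5) equals $1$. Otherwise, the last $r$ finished blocks have lengths at least $2^{k-r}>2^{-r-1}n$, and applying (4) to them gives (5).

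Lemma 4.1 now gives the theorem with $B_\zeta=r\,4^{(r+1)\zeta}/(2(r-\zeta))$. The statement for CG follows from (2). ∎

**Conjugate Gradients: discrete spectrum.** Under (E), half of the steps can be spent removing the largest eigenvalues.

**Theorem 4.4.** *Under (T) and (E), CG satisfies $L_n\le B_\zeta Q\Lambda^\zeta\lfloor n/2\rfloor^{-(2+\nu)\zeta}$ for $n\ge2$.*

**Proof.** Let $m=\lfloor n/2\rfloor$ and $h=\Lambda m^{-\nu}$. If there are fewer than $m$ eigenvalues, then $L_n=0$ by (2). Otherwise take $p_m$ from (5) and set

$$p(\lambda)=p_m(\lambda/h)\prod_{k=1}^m(1-\lambda/\lambda_k).$$

This residual polynomial has degree at most $n$ and vanishes at $\lambda_1,\dots,\lambda_m$. Every other eigenvalue satisfies $\lambda\le\lambda_m\le h$, so there $p^2(\lambda)\le p_m^2(\lambda/h)$. Apply (2), (5) and Lemma 4.1 with $N=4^{-r-1}m^2/h$. ∎

### 4.4 Further lower bounds

**Conjugate Gradients.** Fix $\zeta>0$ and $\nu\ge0$, and put

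$$s=(2+\nu)\zeta,\qquad\mu_m=m^{s-1},\qquad S_m=\mu_1+\dots+\mu_m,\qquad K=\max\{s,1/s\}.$$

Since $t^{s-1}$ is monotone, $S_m$ lies between $m\mu_m=m^s$ and $\int_0^mt^{s-1}dt=m^s/s$. Thus

$$K^{-1}m^s\le S_m\le Km^s. \tag{6}$$

Also $S_m\sim m^s/s$. On $l^2$, with standard basis $\mathbf e_1,\mathbf e_2,\dots$, define

$$J\mathbf e_m=m^{-\nu/2}\Big(\mathbf e_m-\sqrt{\mu_m/\mu_{m+1}}\;\mathbf e_{m+1}\Big),\qquad\mathbf f_*=\mathbf e_1. \tag{7}$$

For $\nu>0$, this is the problem in Theorem 4.12 of VY. We normalize it after the proof.

**Theorem 4.5.** *For all $\zeta>0$ and $\nu\ge0$, problem (7) has the following properties.*

1. *$J$ is injective with dense range, and $\|A\|\le6$. If $\nu>0$, then $\widetilde A$ is compact and $\lambda_k\le6k^{-\nu}$.*
2. *The CG loss is $L_n=\dfrac1{2S_{n+1}}\sim\dfrac{(2+\nu)\zeta}2\,n^{-(2+\nu)\zeta}$.*
3. *$\rho((0,\lambda])\le4K(2K\lambda)^\zeta$ for all $\lambda>0$.*

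**Proof.** *Statement 1.* Write $J=(I-W)\Delta$, where $\Delta=\operatorname{diag}(m^{-\nu/2})$ and $W$ is the shift with weights $\sqrt{\mu_m/\mu_{m+1}}\le\sqrt2$. Then $A\le(1+\sqrt2)^2\Delta^2\le6\Delta^2$. For $\nu>0$, the operator $\Delta$ is compact. The eigenvalue bound follows from the minimax principle, since $A$ and $\widetilde A$ have the same nonzero eigenvalues.

The matrix of $J$ is lower triangular with nonzero diagonal, so $J$ is injective. If $J^\dagger\mathbf x=0$, then $x_m=x_1\sqrt{\mu_m}$ for all $m$. This forces $\mathbf x=0$ because $\sum\mu_m=\infty$. Hence the range is dense.

*Statement 2.* Put $\mathbf u_m=\mathbf e_m/\sqrt{\mu_m}$ and $\mathbf y_m=\sum_{k\le m}\mu_k\mathbf u_k$. Then

$$J\mathbf e_k=k^{-\nu/2}\sqrt{\mu_k}\,(\mathbf u_k-\mathbf u_{k+1}),$$

and $\langle\mathbf y_m,\mathbf u_k\rangle$ equals $1$ for $k\le m$ and $0$ for $k>m$. Therefore $J^\dagger\mathbf y_m=m^{-\nu/2}\sqrt{\mu_m}\,\mathbf e_m$, and

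$$\widetilde A\mathbf y_m=m^{-\nu}\mu_m(\mathbf u_m-\mathbf u_{m+1}).$$

Solving for $\mathbf u_{m+1}$ shows that $\mathbf u_m=q_m(\widetilde A)\mathbf e_1$, where

$$q_1=1,\qquad q_{m+1}(x)=q_m(x)-\frac{x\,m^\nu}{\mu_m}\sum_{k\le m}\mu_kq_k(x). \tag{8}$$

Each $q_m$ is a residual polynomial of degree exactly $m-1$. So the residual polynomials of degree at most $n$ are the sums $p=\sum_{k\le n+1}c_kq_k$ with $\sum c_k=1$. By orthogonality of the $\mathbf u_k$ and the Cauchy–Schwarz inequality,

$$\int p^2d\rho=\Big\|\sum_{k\le n+1}c_k\mathbf u_k\Big\|^2=\sum_{k\le n+1}\frac{c_k^2}{\mu_k}\ge\frac1{S_{n+1}},$$

with equality for $c_k=\mu_k/S_{n+1}$. By (2), this proves Statement 2. It also shows that the CG polynomial $p_n$ is a convex combination of $q_1,\dots,q_{n+1}$.

*Statement 3.* Given $\lambda>0$, let $n\ge0$ be the largest integer with $K\lambda n^{2+\nu}\le\frac12$. We claim that

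$$\tfrac12\le q_m\le1\quad\text{on }[0,\lambda],\qquad m=1,\dots,n+1.$$

This holds for $q_1$. Suppose it holds for $q_1,\dots,q_m$, where $m\le n$. For each $j\le m$, (8) and (6) give

$$0\le q_j-q_{j+1}\le\lambda j^\nu S_j/\mu_j\le K\lambda j^{1+\nu}\quad\text{on }[0,\lambda].$$

Summing over $j$ gives $0\le1-q_{m+1}\le K\lambda n^{2+\nu}\le\frac12$, which proves the claim.

Consequently $p_n\ge\frac12$ on $[0,\lambda]$, and

$$\rho((0,\lambda])\le4\int p_n^2\,d\rho=\frac4{S_{n+1}}\le4K(n+1)^{-(2+\nu)\zeta}\le4K(2K\lambda)^\zeta .$$

The last inequality uses the maximality of $n$. ∎

**Normalization.** Replace $(J,\mathbf e_1)$ by $(\sqrt{h/6}\,J,\ c\,\mathbf e_1)$ with $0<h\le1$ and $c>0$. The spectrum now lies in $[0,h]$, and $\lambda_k\le hk^{-\nu}$ if $\nu>0$. By (2), the CG loss is only multiplied by $c^2$. Taking $h$ and then $c$ small meets (E) and (T) with any prescribed $\Lambda$ and $Q$.

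Thus Theorem 4.4 is tight. The case $\nu=0$ shows that Theorem 4.3 is tight under (T) alone.

**Non-adaptive schedules (Appendix C).** A method with coefficients fixed in advance cannot improve its exponent by using (E).

**Theorem 4.6.** *Consider a method $\mathbf w_{n+1}=\sum_{j\le n}\alpha_{nj}\nabla L(\mathbf w_j)$ with problem-independent coefficients $\alpha_{nj}$. For any $\zeta,\nu,\epsilon>0$, there is a problem with compact $A$ such that*

$$\lambda_k\sim k^{-\nu}\quad(k\to\infty),\qquad\rho((0,\lambda])\sim\lambda^\zeta\quad(\lambda\to0),$$

*and $L_n>n^{-2\zeta-\epsilon}$ for infinitely many $n$.*

The proof adds to $\rho_{\zeta,\nu}$ a sparse sequence of atoms at points where the method performs poorly.

### 4.5 Steepest descent

**Theorem 4.7.** *Under (T), SD satisfies $L_n=O(n^{-\zeta})$. If $\rho((0,\lambda])=\Omega(\lambda^\zeta)$ as $\lambda\to0$, then $L_n=\Omega(n^{-\zeta})$. In particular, both bounds hold for $\rho_{\zeta,\nu}$.*

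**Proof.** Write $\mathbf g_n=\nabla L(\mathbf w_n)$, so that $\|\mathbf g_n\|^2=\int\lambda p_n^2\,d\rho$. If $\mathbf g_0=0$ or $\mathbf g_1=0$, then SD stops with zero loss and $\rho$ is concentrated at one positive point or vanishes. There is then nothing to prove, so assume both are nonzero.

Whenever $\mathbf g_n\ne0$, exact line search gives

$$\alpha_n=\frac{\|\mathbf g_n\|^2}{\langle A\mathbf g_n,\mathbf g_n\rangle}\ge1,\qquad\mathbf g_{n+1}=\mathbf g_n-\alpha_nA\mathbf g_n\ \perp\ \mathbf g_n,\qquad L_n-L_{n+1}=\frac{\alpha_n}2\|\mathbf g_n\|^2 .$$

*The learning rates are bounded.* Suppose $\mathbf g_n,\mathbf g_{n+1}\ne0$. The updates at steps $n$ and $n+1$, together with the symmetry of $A$, give

$$\frac{\|\mathbf g_{n+1}\|^2}{\alpha_n}=-\langle A\mathbf g_n,\mathbf g_{n+1}\rangle=\frac{\langle\mathbf g_n,\mathbf g_{n+2}\rangle}{\alpha_{n+1}}. \tag{9}$$

In particular $\mathbf g_{n+2}\ne0$, so no gradient vanishes. Put $d_n=\|\mathbf g_{n+1}\|/(\alpha_n\|\mathbf g_n\|)>0$.

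Applying Cauchy–Schwarz to the last term of (9) gives $d_n\le d_{n+1}$. Applying it to the middle term, and using $A^2\le A$, gives

$$d_n^2\le\frac{\|A\mathbf g_n\|^2}{\|\mathbf g_n\|^2}\le\frac1{\alpha_n}.$$

Hence $1\le\alpha_n\le a$ for all $n$, where $a=d_0^{-2}$.

*Lower bound.* For $0\le\lambda\le1/(2an)$ we have $p_n(\lambda)=\prod_{k<n}(1-\alpha_k\lambda)\ge1-an\lambda\ge\frac12$. Therefore

$$L_n\ge\tfrac18\,\rho\big((0,1/(2an)]\big).$$

*Upper bound.* For $0\le\lambda\le1/a$ we have $0\le p_n(\lambda)\le e^{-n\lambda}$. For larger $\lambda$ we have $p_n^2\le a\lambda p_n^2$. By Lemma 4.1, with $C=Q\,\Gamma(\zeta+1)/2$,

$$L_n\le\frac12\int e^{-2n\lambda}d\rho+\frac a2\|\mathbf g_n\|^2\le C(2n)^{-\zeta}+a(L_n-L_{n+1}).$$

Equivalently, $L_{n+1}\le(1-a^{-1})L_n+a^{-1}C(2n)^{-\zeta}$. Iterating from step $\lceil n/2\rceil$, where the loss is at most $L_0$, gives

$$L_n\le(1-a^{-1})^{\lfloor n/2\rfloor}L_0+Cn^{-\zeta}.$$

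The first term decays exponentially. ∎

## 5 Conclusion

The rates in Table 1 have a common explanation. A residual polynomial stays near $1$ up to some scale $\lambda$, and the loss is comparable to the spectral mass $\lambda^\zeta$ below that scale. The scale is $n^{-1}$ for constant learning rates and SD, $n^{-2}$ for accelerated schedules, and $n^{-(2+\nu)}$ for CG under eigenvalue decay.

This relation is normally used to estimate the loss from the spectral measure. For problem (7) the loss is the known quantity, and using the relation in the opposite direction removes the need for spectral analysis of the operator.

## Appendix A. Related work

**Power-law rates.** The classification, condition (T), the measure $\rho_{\zeta,\nu}$, and problem (7) with its exact loss are taken from VY. Their problem adapts the tridiagonal example of Nesterov (2003). Upper bounds under the classical source condition go back to Nemirovskiy and Polyak (1984), Brakhage (1987) and Hanke (1991). The removal of large eigenvalues in Theorem 4.4 is the standard argument, also used in VY. Hanke (1996) proved the CG lower bound for $\nu=1,2$. For general $\nu$, we know of no earlier proof other than that of VY. Our proof of Statement 3 of Theorem 4.5 replaces their Proposition 4.14 and Appendix G.2.

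**Spectral measures.** The minimum in (2) is half the Christoffel function of $\rho$ at zero. Bounding spectral mass by such a quantity is a classical idea, found in the Chebyshev–Markov inequalities and their analogs for vibrating strings (Krein, 1953). Recurrence (8) is a discrete string equation, and Kasahara and Watanabe (2010) relate the asymptotics of strings to those of their spectral measures. We use no result of this theory. Our contribution is to notice that its most elementary mechanism suffices for problem (7).

**Schedules.** The $D_m$ are normalized Chebyshev polynomials of the second kind, and the associated momentum method is classical; see Hanke (1991) and Flammarion and Bach (2015). Reciprocal Chebyshev roots were used as learning rates by Young (1953). Blocks of doubling length appear in Agarwal et al. (2021) and in VY. The ordering within a GD block, and the resulting bound on partial products, are also in VY. They obtain the required decay from one Jacobi block tuned to $\zeta$, whereas we obtain it from the last $r$ Chebyshev blocks together.

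**Steepest Descent.** The quantity $d_n^2$ is the variance whose monotonicity was found by Akaike (1959); see also Forsythe (1968). It is an early step towards the two-point attractor theorem of Pronzato et al. (2001), on which VY rely. Theorem 4.7 shows that this step already determines the rate. An upper bound under the source condition is given by Gilyazov and Gol'dman (2013). Bounding a residual polynomial from below through the sum of the learning rates is a standard device; see, for example, Lemma 2.1 of Tsai et al. (2026).

## Appendix B. Constant learning rates

**Proof of Theorem 4.2.** Put $\gamma=\alpha/(1-\beta)$. We show that there are $C,c>0$, depending only on $\alpha$ and $\beta$, such that

$$|p_n(\lambda)-e^{-\gamma n\lambda}|\le Cn^{-1}e^{-cn\lambda},\qquad0\le\lambda\le1,\quad n\ge1. \tag{10}$$

The same bound then holds for $|p_n^2-e^{-2\gamma n\lambda}|$, with $C(C+2)$ in place of $C$. By Lemma 4.1,

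$$L_n=\frac12\int e^{-2\gamma n\lambda}d\rho+O(Qn^{-\zeta-1}),$$

and a second application of the lemma gives both claims of the theorem.

To prove (10), let $z_\pm(\lambda)$ be the roots of the characteristic polynomial of (1),

$$\chi(z)=z^2-(1+\beta-\alpha\lambda)z+\beta .$$

Any term that is exponentially small in $n$, uniformly in $\lambda$, can be absorbed into the right side of (10).

*Small $\lambda$.* At $\lambda=0$ the roots $z_+=1$ and $z_-=\beta$ are simple, and implicit differentiation gives $z_+'(0)=-\gamma$. So on some interval $[0,\delta]$ the roots are real and distinct, with

$$z_+=e^{-\gamma\lambda+O(\lambda^2)}\le e^{-\gamma\lambda/2},\qquad|z_-|\le\frac{1+\beta}2 .$$

The initial values $p_0=1$ and $p_1=1-\alpha\lambda$ give

$$p_n=bz_+^n+(1-b)z_-^n,\qquad b=\frac{1-\alpha\lambda-z_-}{z_+-z_-}=1+O(\lambda).$$

The term with $z_-^n$ is exponentially small. By the mean value theorem,

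$$|bz_+^n-e^{-\gamma n\lambda}|=O\big((\lambda+n\lambda^2)e^{-\gamma n\lambda/2}\big)=O\big(n^{-1}e^{-\gamma n\lambda/4}\big).$$

*The interval $[\delta,1]$.* Here $\chi(1)>0$, $\chi(-1)>0$ and $z_+z_-=\beta\in[0,1)$. Non-real roots have modulus $\sqrt\beta<1$. If the roots are real, one lies in $(-1,1)$, and then so does the other because $\chi(\pm1)>0$. By compactness, $|z_\pm|\le\kappa<1$ on the whole interval.

Solving the recurrence gives

$$p_n=\sum_{j=0}^nz_+^jz_-^{n-j}-\beta\sum_{j=0}^{n-1}z_+^jz_-^{n-1-j},$$

so $|p_n|\le(2n+1)\kappa^{n-1}$. Both $p_n$ and $e^{-\gamma n\lambda}$ are therefore exponentially small on $[\delta,1]$. This proves (10). ∎

## Appendix C. Non-adaptive schedules

**Proof of Theorem 4.6.** The residual polynomials $p_n$ of the method do not depend on the problem.

Fix $h\in(0,1]$. Take problem (7) with exponents $\zeta+\epsilon/4$ and $0$ in place of $\zeta$ and $\nu$, rescaled so that its spectral measure $\sigma$ lives on $(0,h]$. By Statement 3 of Theorem 4.5,

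$$\int\lambda^{-\zeta}d\sigma=\int_0^\infty\zeta t^{-\zeta-1}\sigma((0,t])\,dt<\infty .$$

By Statement 2 and (2), there is $c_h>0$ such that for all $n\ge1$,

$$\max_{0\le x\le h}x^\zeta p_n^2(x)\ge\frac{\int p_n^2\,d\sigma}{\int\lambda^{-\zeta}d\sigma}\ge c_h\,n^{-2\zeta-\epsilon/2}.$$

Applying this with $h=2^{-j}$, choose $n_1<n_2<\dots$ and $x_j\in(0,2^{-j}]$ such that

$$2^{-j}x_j^\zeta\,p_{n_j}^2(x_j)>2n_j^{-2\zeta-\epsilon}.$$

Consider the diagonal problem with measure

$$\rho=\rho_{\zeta,\nu}+\sum_{j\ge1}2^{-j}x_j^\zeta\,\delta_{x_j}.$$

The $j$th added atom alone gives $L_{n_j}>n_j^{-2\zeta-\epsilon}$.

The added mass in $(0,\lambda]$ is at most $\lambda^\zeta\sum_{j:\,x_j\le\lambda}2^{-j}=o(\lambda^\zeta)$, so $\rho((0,\lambda])\sim\lambda^\zeta$. At most $\log_2(1/\lambda)$ of the added eigenvalues exceed $\lambda$. Thus $A$ is compact and has $(1+o(1))\lambda^{-1/\nu}$ eigenvalues above $\lambda$, which means that $\lambda_k\sim k^{-\nu}$. ∎
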